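# D-OPTIMAL SENSORS CLUSTER FOR ALMOST EVERY EQUIVALENT PRIOR WHEN THE SOBOLEV INDEX 2s/d EXCEEDS THE GOLDEN RATIO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study D-optimal placement of $m$ point sensors, as $m\to\infty$, in linear Bayesian inverse problems whose observed field has Cameron–Martin space $H^s$ on a $d$-dimensional domain. The noise is iid, plus an optional correlated model error that is at least as smooth as the field. Let $p=2s/d$. If $p$ exceeds the golden ratio, then for almost every Gaussian prior equivalent to the given one, in the sense of prevalence, the optimal sensors lie in $m^{1-c}$ balls of radius $m^{-1/d}$, with $c>0$. If $p\ge2$, they lie in $m^{1/p+1/p^2+o(1)}$ balls whose radius is any fixed negative power of $m$. For translation-invariant reference problems on the torus, both the threshold and this exponent are sharp. We do not prove that the sensors in a cluster coincide exactly.

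## 1. Introduction

Data for an inverse problem often come from point sensors whose positions the experimenter can choose. A standard choice is a D-optimal design, which maximizes the expected Kullback–Leibler divergence from posterior to prior. This criterion remains well defined when the unknown is a function [1]. Computed D-optimal designs often put several sensors at almost the same place, a phenomenon known as sensor clusterization [16].

Daon [7] asked why this happens in infinite dimensions. He replaced point evaluations by arbitrary unit vectors of a Hilbert space and showed that repeated measurements can be optimal in this relaxed model. He also argued that correlated model error removes them when the iid noise is small. He left open what makes clustered designs strictly better than others.

We take up this question for actual point sensors and fields of finite smoothness. This is the setting of elliptic source problems with Matérn-type priors.

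### 1.1. Related Work

For linear models with finitely many parameters, convexity bounds the support of some optimal design measure in terms of the number of parameters [5]. Such bounds say nothing in infinite dimensions. They also concern arbitrary weights, whereas an exact design consists of $m$ equal atoms. Braess and Dette [4] show that supports can grow without bound in nonlinear models. Binois et al. [2] give conditions under which one step of a sequential Gaussian process design repeats a location.

A parallel question concerns the number of atoms of the nonparametric maximum likelihood estimator of a Gaussian mixture. Polylogarithmic bounds, which use analyticity, are due to Polyanskiy and Wu [14] and to Han, Shen and Wu [9]. The closest work to ours in method is Jiang's [12] on a randomly reweighted estimator. There, many atoms permit many transfers of mass, these force curvature of the optimal value, and a change of variables shows that much curvature is unlikely. Our upper bound shares this outline. However, our problem is not convex and only whole sensors can be moved, so we need a discrete replacement for curvature. To our knowledge, neither the threshold nor the exponent below has appeared before.

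### 1.2. Contribution

Let $\Omega$ be the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ or the closure of a bounded Lipschitz domain in $\mathbb R^d$. Let $\mathcal F$ be the forward operator and $\Gamma_{\rm pr}$ a reference prior covariance. The variance of the iid noise is fixed and positive. We assume throughout:

**(A1)** The range of $\mathcal F\Gamma_{\rm pr}^{1/2}$ is $H^s(\Omega)$, for some $s>d/2$.

**(A2)** The Cameron–Martin space of the model error is contained in $H^s(\Omega)$. The model error may vanish.

Put
$$p=\frac{2s}{d},\qquad \gamma=\frac1p+\frac1{p^2},\qquad \varphi=\frac{1+\sqrt5}{2}.$$
The eigenvalues of $\mathcal F\Gamma_{\rm pr}\mathcal F^*$ decay like $n^{-p}$, and $\gamma<1$ exactly when $p>\varphi$.

For a design $X\in\Omega^m$, let $N(X,r)$ be the largest number of its sensors with pairwise distances at least $r$. Then $N(X,r)$ balls of radius $r$ cover $X$. A regular grid has $N(X,m^{-1/d})\asymp m$. We say that designs $X_m$ *cluster* if $N(X_m,m^{-1/d})=o(m)$.

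The prior ranges over the centered Gaussian measures equivalent to $\mathcal N(0,\Gamma_{\rm pr})$. "Almost every" means prevalent, as defined in section 2.1.

**Theorem 1.** *Assume (A1), (A2) and $p>\varphi$. For almost every equivalent prior, every $a\ge\gamma$ and every sequence of D-optimal designs $X_m\in\Omega^m$,*
$$N(X_m,m^{-a/d})\le m^{\gamma_a+o(1)},\qquad \gamma_a:=\gamma+(a-\gamma)\max\{0,1-p/2\}.$$
*In particular the designs cluster, since $\gamma_1<1$.*

**Theorem 2.** *Assume (A1) and (A2). Let $\Omega=\mathbb T^d$, and let $\mathcal F\Gamma_{\rm pr}\mathcal F^*$ and the model error covariance be translation invariant. Fix any equivalent prior, and let $X_m$ be designs whose information gain is within a fixed constant of the maximum. Then there is $c>0$ such that, for all large $m$ and all $a>0$,*
$$N(X_m,m^{-a/d})\ge c\,m^{\min\{a,\gamma,1\}}.$$

**Corollary 3.** *In the setting of Theorem 2, D-optimal designs cluster for almost every equivalent prior if $p>\varphi$, and for no equivalent prior if $p\le\varphi$. If $p\ge2$, then for almost every equivalent prior they satisfy*
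$$N(X_m,m^{-a/d})=m^{1/p+1/p^2+o(1)}\qquad\text{for every }a\ge\gamma .$$

For point sensors, [7] takes $\mathcal F$ to map a Hilbert space into $C(\Omega)$. A bounded operator of this kind is Hilbert–Schmidt into $L^2(\Omega)$. Then $\mathcal F\Gamma_{\rm pr}^{1/2}$ is trace class, and (A1) forces $p>2$. In that setting, therefore, Theorem 1 always applies with $\gamma_a=\gamma$. Values $p\le2$ occur when a rough Matérn field is observed directly.

### 1.3. An Example of Clusterization

Consider recovering the source $\theta$ in $u-\Delta u=\theta$ on $\mathbb T^2$ from point values of $u$, with $\Gamma_{\rm pr}=(I-\Delta)^{-2}$. Here $s=p=4$. For almost every equivalent prior, $m$ optimal sensors form $m^{5/16+o(1)}$ clusters. Without model error, the data inform only about $m^{1/4}$ eigenvectors, so counting informed eigenvectors gives the wrong exponent. Theorem 1 also covers smooth variable coefficients and bounded domains, with sensors in an interior Lipschitz subdomain.

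The following heuristic explains the exponent. Collapsing a uniform design onto $N$ evenly spread sites loses information of order $m^{1+1/p}N^{-p}$. Passing to an equivalent prior can compensate a bounded loss. The two balance at $N=m^\gamma$.

### 1.4. Remarks to the Reader

Theorem 1 is proved in sections 3 and 4, and Theorem 2 independently in section 5. Supporting lemmas are proved in the appendices. Theorem 1 concerns typical priors, and the reference prior itself may be an exception.

## 2. Preliminaries and Notation

### 2.1. Bayesian Inverse Problems

Let $\mathcal H$ be a separable real Hilbert space, $\mathcal F:\mathcal H\to L^2(\Omega)$ a bounded operator and $\Gamma_{\rm pr}$ an injective covariance operator on $\mathcal H$. By (A1), the field $\mathcal F\theta$ has a continuous version. The data are
$$(\mathcal F\theta)(x_i)+\zeta(x_i)+\sigma Z_i,\qquad i=1,\dots,m.$$
The model error $\zeta$ is a centered Gaussian field, the $Z_i$ are standard normal, and $\theta,\zeta,Z_1,\dots,Z_m$ are independent. We rescale so that $\sigma=1$.

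Write $\mathcal S(\mathcal H)$ for the self-adjoint Hilbert–Schmidt operators on $\mathcal H$. By the Feldman–Hájek theorem [3], the equivalent centered Gaussian priors are those with covariance
$$\Gamma_{\rm pr}^{1/2}(I+B)\Gamma_{\rm pr}^{1/2},\qquad B\in\mathcal S(\mathcal H),\quad I+B\text{ positive and invertible}.$$

A Borel set $\mathcal E\subset\mathcal S(\mathcal H)$ is *shy* if some random element $B'$ of $\mathcal S(\mathcal H)$ satisfies $\mathbb P(B_0+B'\in\mathcal E)=0$ for every $B_0$. Countable unions of shy sets are shy, shy sets have empty interior, and in finite dimensions they are the Lebesgue null sets [6, 11]. A property holds for *almost every equivalent prior* if the exceptional $B$ lie in a shy set.

### 2.2. The Design Criterion

Let $\mathcal V$ be the reproducing kernel Hilbert space of $\mathcal F\theta+\zeta$ under the reference prior. By (A1), (A2) and the closed graph theorem, $\mathcal V=H^s(\Omega)$ with an equivalent norm. Unmarked norms and inner products of functions refer to $\mathcal V$. Let $f_x\in\mathcal V$ represent evaluation at $x$.

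The operator $A=\mathcal F\Gamma_{\rm pr}^{1/2}:\mathcal H\to\mathcal V$ is bounded and onto. Set
$$G_0=I-AA^*\ge0,\qquad G(B)=I+ABA^*.$$
Then $\zeta$ has covariance $\langle f_x,G_0f_y\rangle$, and under the prior $B$ the field $\mathcal F\theta+\zeta$ has covariance $\langle f_x,G(B)f_y\rangle$. Since $A$ is onto, $G(B)$ belongs, for some integer $\kappa$, to the closed convex set
$$\mathcal U_\kappa=\{G\in I+\mathcal S(\mathcal V):\ G_0+\kappa^{-1}I\le G\le\kappa I\}.$$

For a finite signed measure $\mu$, let $M_\mu=\int f_x\otimes f_x\,d\mu(x)$. Thus $\langle u,M_\mu u\rangle=\int u^2d\mu$. We identify a design with $\mu=\sum_i\delta_{x_i}$. Twice the expected information gain [1, 7] is
$$\Phi(\mu,G)=P(\mu,G)-P(\mu,G_0),\qquad P(\mu,G):=\log\det(I+GM_\mu).$$
The function $P$ is concave in $\mu\ge0$. Optimal designs exist by compactness.

For $G\in\mathcal U_\kappa$ and $\mu\geq0$ define
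$$\Gamma_\mu=(G^{-1}+M_\mu)^{-1},\qquad u_x=\Gamma_\mu f_x,\qquad v(x)=u_x(x).$$
Here $v$ is the posterior variance of $\mathcal F\theta+\zeta$. By the definitions and Cauchy–Schwarz, $u_x(y)^2\le v(x)v(y)$ and
$$\langle u_x,G^{-1}u_x\rangle+\int u_x^2\,d\mu=v(x),\tag{2.1}$$
$$u(x)^2\le v(x)\Big(\langle u,G^{-1}u\rangle+\int u^2\,d\mu\Big)\qquad(u\in\mathcal V).\tag{2.2}$$
If $\mu+\eta\ge0$ and $Y_\eta:=\Gamma_\mu^{1/2}M_\eta\Gamma_\mu^{1/2}$, then
$$P(\mu+\eta,G)-P(\mu,G)=\log\det(I+Y_\eta),\qquad \Gamma_{\mu+\eta}=\Gamma_\mu^{1/2}(I+Y_\eta)^{-1}\Gamma_\mu^{1/2}.\tag{2.3}$$

### 2.3. Scales and Sobolev Estimates

Put
$$\nu=s-\tfrac d2,\qquad \ell=m^{-1/(2s)},\qquad V=\ell^{2\nu}=m^{1/p-1},$$
so that $mV=\ell^{-d}$. Constants, including those in $\lesssim$, may depend on the reference problem, on $\kappa$ and on fixed exponents. They do not depend on $m$ or on the design. We always take $m$ large.

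Call $g$ *$r$-smooth* if $|\nabla^ng|\lesssim r^{-n}$ for $0\le n\le\lceil s\rceil$. For $0<r\le1$ we use four standard facts.

- **(S1)** $\|u\|_\infty\lesssim\|u\|_{L^2}^{1-1/p}\|u\|^{1/p}$.
- **(S2)** For each ball of radius $r$, the vectors $f_x$ with $x$ in that ball lie within $Cr^\nu$ of a subspace of dimension at most $n_0=n_0(d,s)$.
- **(S3)** If $|x-y|\le r$, then $|u(x)-u(y)|\lesssim r^{-1}|x-y|\,\|u\|_\infty+r^\nu\|u\|$.
- **(S4)** If $g$ is $r$-smooth, then $\|gu\|\lesssim\|u\|+r^{-s}\|u\|_{L^2}$. If $g$ is also supported in a ball of radius $r$, then $\|g\|\lesssim r^{-\nu}$.

Stein's extension operator [15] reduces these to $\mathbb R^d$. There (S1) is the Gagliardo–Nirenberg inequality and (S4) follows by scaling. Both (S2) and (S3) follow because, on a ball of radius $r$, a function $u$ is uniformly within $Cr^\nu\|u\|$ of a polynomial of degree at most $s$ that depends linearly on $u$ [8].

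A *partition at scale $r$* is a family of $O(r^{-d})$ nonnegative $r$-smooth functions $\chi_\alpha$ that sum to one on $\Omega$, with supports of diameter less than $r$ and bounded overlap. Applying (S4) to $\sum_\alpha\pm\chi_\alpha$ and averaging over signs gives
$$\sum_\alpha\|\chi_\alpha u\|^2\lesssim\|u\|^2+r^{-2s}\|u\|_{L^2}^2.\tag{2.4}$$

## 3. Necessary Conditions for Optimal Design

### 3.1. Estimates at the Scale $\ell$

The next two lemmas are proved in Appendix B.

**Lemma 3.1.** *Let $\mu=\sum_{i=1}^m\delta_{x_i}$ be optimal for $G\in\mathcal U_\kappa$. Then:*

1. *$v\lesssim V$ on $\Omega$, and $v(x_i)\gtrsim V$ for every $i$.*
2. *Every ball of radius $\ell$ has $\mu$-mass $\lesssim1/V$.*
3. *$m\|u\|_{L^2}^2\lesssim\|u\|^2+\int u^2d\mu$ for all $u\in\mathcal V$.*

Let $\Lambda=M_{dx}$, so that $\langle u,\Lambda u\rangle=\|u\|_{L^2}^2$. For $2^j\le m<2^{j+1}$, let $\Pi=\Pi_j$ be the spectral projection of $\Lambda$ onto $[2^{-j}/K,\,2^{-j}K]$, and put
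$$\Theta_\mu(x)=\langle\Pi f_x,G^{-1}\Gamma_\mu f_x\rangle .$$

**Lemma 3.2.** *There are constants $K\ge1$ and $c_0>0$ with the following property. If $\mu$ is optimal for $G\in\mathcal U_\kappa$ and*
$$\|\Pi(G^{-1}-I)\|\le c_0,\tag{3.1}$$
*then $\Theta_\mu(x_i)\gtrsim V$ at every sensor. Moreover, $\|\Pi f_x\|^2\lesssim V$ for all $x\in\Omega$.*

For each fixed $G$, condition (3.1) holds for all large $m$, because $G^{-1}-I$ is compact and $\Pi_j\to0$ strongly.

### 3.2. Near-Optimal Competitors

An optimal design with many nearby but distinct sites has many competitors that are almost as good. We find them by the pigeonhole argument familiar from the Prouhet–Tarry–Escott problem. Let $L=\lceil\log^2m\rceil$.

**Lemma 3.3.** *Let $p>\varphi$, fix $a$, and let $m^{-a/d}=\rho\le r\le m^{-\gamma/d}$. Suppose that $\mu$ is optimal for $G\in\mathcal U_\kappa$ and that, for an integer $D\ge100$,*
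$$N(\mu,\rho)>L\big(N(\mu,r)+D\big).\tag{3.2}$$
*Then there are $J=\lceil e^{D/9}\rceil$ signed measures $\eta$ such that:*

1. *All are supported on one $\rho$-separated set of sensor locations, and have coefficients in $\{0,\pm1\}$ and total mass zero.*
2. *Any two differ at $D/4$ or more points.*
3. *With $\varepsilon:=C_1DL^2Vr^{2\nu}\le1/4$, each satisfies*
$$\|Y_\eta\|_{HS}^2\le\varepsilon,\qquad \Phi(\mu+\eta,G)\ge\Phi(\mu,G)-2\varepsilon.$$

*Proof.* Take a $\rho$-separated set of $N(\mu,\rho)$ sensors and distribute it among $N(\mu,r)$ balls of radius $r$. By (3.2), it contains $D$ disjoint groups of $L$ points, each group lying in one ball. In particular $DL\le m$. Hence
$$\varepsilon\le C_1L\,m^{1/p-\gamma(p-1)}=C_1L\,m^{\gamma-1}\to0.$$

Fix a group and put $h_x=\Gamma_\mu^{1/2}f_x$. Then $\|h_x\|^2\lesssim V$ by Lemma 3.1. By (S2), the orthogonal projections $h'_x$ onto some subspace of dimension at most $n_0$ satisfy $\|h_x-h'_x\|\lesssim r^\nu$. Thus
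$$\|h_x\otimes h_x-h'_x\otimes h'_x\|_{HS}\lesssim\sqrt V\,r^\nu .$$
The $2^L$ subset sums of the operators $h'_x\otimes h'_x$ lie in a ball of radius $CLV$ in a space of dimension at most $n_0^2$. This ball is covered by $m^{O(1)}$ sets of diameter $\sqrt V r^\nu$. Since $2^L$ exceeds every power of $m$, two different subsets of equal size have sums in the same set. The difference of their counting measures is a nonzero measure $\eta^{(i)}$, where $i$ indexes the group, and
$$\|Y_{\eta^{(i)}}\|_{HS}\lesssim L\sqrt V\,r^\nu .$$

For $\omega\in\{\pm1\}^D$ let $\eta=\sum_i\omega_i\eta^{(i)}$. The average of $\|Y_\eta\|_{HS}^2$ over $\omega$ is $\sum_i\|Y_{\eta^{(i)}}\|_{HS}^2$. So, for a suitable $C_1$, at least half of all $\omega$ satisfy $\|Y_\eta\|_{HS}^2\le\varepsilon$. By Hoeffding's inequality, a Hamming ball of radius $D/4$ has at most $2^De^{-D/8}$ points. A greedy choice therefore gives $J$ such sign vectors at mutual distance greater than $D/4$.

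Both $\mu+\eta$ and $\mu-\eta$ are designs with $m$ sensors. By (2.3) and concavity of $P(\cdot,G_0)$,
$$\Phi(\mu+\eta,G)+\Phi(\mu-\eta,G)-2\Phi(\mu,G)\ge\log\det(I-Y_\eta^2)\ge-2\varepsilon .$$
Optimality gives $\Phi(\mu-\eta,G)\le\Phi(\mu,G)$, which finishes the proof. ∎

## 4. Analysis of Optimal Designs — Almost Every Prior

A randomly perturbed problem rarely has many near-optimal solutions that respond differently to the perturbation. The following lemma makes this precise. It is proved in Appendix A. For vectors, $|\cdot|$ is the Euclidean norm.

**Lemma 4.1.** *Let $\xi\in\mathbb R^n$ have density $2^{-n}e^{-|\xi|_1}$. Let $\mathcal A\subset\mathbb R^n$ be Borel, $F:\mathcal A\to\mathbb R$, $J\ge2$ and $W,b,\varepsilon>0$. Suppose that for each $y\in\mathcal A$ there are vectors $z_1,\dots,z_J$ with $|z_i|_1\le W$, with $|z_i-z_k|\ge b$ for $i\ne k$, and with*
$$F(y')\ge F(y)+z_i\cdot(y'-y)-\varepsilon\qquad\text{for all }y'\in\mathcal A .$$
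*Then $\mathbb P(\xi\in\mathcal A)\le2J^{-1/2}\exp(16W\varepsilon/b^2)$.*

We use it to compare neighboring scales.

**Proposition 4.2.** *Let $p>\varphi$, $\delta>0$ and $a\ge\gamma+\delta$, and suppose $\gamma_a<1$. Put*
$$\rho=m^{-a/d},\qquad r=m^{-(a-\delta)/d},\qquad D=\lceil m^{\gamma_a+2p\delta}\rceil .$$
*For almost every equivalent prior and all large $m$, no optimal design satisfies (3.2).*

Since countable unions of shy sets are shy, we may fix $\kappa$ and consider only priors with $G(B)\in\mathcal U_\kappa$.

### 4.1. A Random Perturbation of the Prior

Fix $j$ and let $2^j\le m<2^{j+1}$. Choose a partition $(\chi_\alpha)$ at scale $2^{-(j+1)a/d}$, which is at most $\rho$ and comparable to it. Choose also a number $t$, depending only on $j$, with
$$t\asymp m^{-\delta}V^{-1/2}\rho^s.$$
For $\xi=(\xi_\alpha)$ define
$$g_\xi=\sum_\alpha\xi_\alpha\chi_\alpha,\qquad T_\xi u=g_\xi\,\Pi u,\qquad H_j(\xi)=t\,(T_\xi+T_\xi^*).$$
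Note that $T_\xi^*f_x=g_\xi(x)\Pi f_x$.

Let $(b_i)$ be an orthonormal basis of the range of $\Pi$. Then $1\lesssim m\|b_i\|_{L^2}^2\le\rho^{-2s}\|b_i\|_{L^2}^2$. Also $\sum_i\|b_i\|_{L^2}^2=\int\|\Pi f_x\|^2dx\lesssim V$. By (S4), $\|T_\xi\|_{HS}^2\lesssim|\xi|_\infty^2\rho^{-2s}V$, and so
$$\|H_j(\xi)\|_{HS}\lesssim2^{-j\delta}|\xi|_\infty .$$

For all large $j$, let $\xi^{(j)}$ be independent vectors with the density in Lemma 4.1. Their dimensions are $2^{O(j)}$, so almost surely $|\xi^{(j)}|_\infty\le j^2$ eventually. Hence $H=\sum_jH_j(\xi^{(j)})$ converges in $\mathcal S(\mathcal V)$. With $A^+=A^*(AA^*)^{-1}$, set $B'=A^+H(A^+)^*$. Then
$$G(B_0+B')=G(B_0)+H\qquad\text{for every }B_0\in\mathcal S(\mathcal H).$$

Let $\mathcal E_m$ be the set of $G\in\mathcal U_\kappa$ that satisfy (3.1) and have an optimal design satisfying (3.2). This set is Borel. Indeed, optimality is a closed condition and $N$ is upper semicontinuous in the design, so $\mathcal E_m$ is the projection of an $F_\sigma$ set along the compact space $\Omega^m$.

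By Borel–Cantelli and the remark after Lemma 3.2, it suffices to prove that, for every $B_0$ and all large $m$,
$$\mathbb P\big(G(B_0)+H\in\mathcal E_m,\ |\xi^{(j)}|_\infty\le j^2\big)\le2e^{-D/20}.\tag{4.1}$$

### 4.2. The Objective and its Gradient

Condition on all the random vectors except $\xi=\xi^{(j)}$. Then $G_\xi:=G(B_0)+H$ is affine in $\xi$. Let $\mathcal A$ be the set of $\xi$ for which the event in (4.1) occurs.

Fix $y\in\mathcal A$ and an optimal design $\mu$ for $G_y$ that satisfies (3.2). Let $\mu'=\mu+\eta$ be one of the $J$ competitors in Lemma 3.3. Since $\mu'\le2\mu$ and $\rho\le\ell$, Lemma 3.1 gives
$$\int\chi_\alpha\,d\mu'\lesssim1/V.\tag{4.2}$$

For $G\in\mathcal U_\kappa$ put $S=M_{\mu'}(I+GM_{\mu'})^{-1}=G^{-1}\Gamma_{\mu'}M_{\mu'}$. Then $0\le S\le M_{\mu'}$ and $S\le G^{-1}$. The first and second derivatives of $\Phi(\mu',\cdot)$ in a direction $H'$ are $\operatorname{tr}(SH')$ and $-\|S^{1/2}H'S^{1/2}\|_{HS}^2$.

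*The second derivative.* We have $g_\xi^2\le\sum_\alpha\xi_\alpha^2\chi_\alpha$. By (4.2) and Lemma 3.2,
$$\|S^{1/2}H_j(\xi)S^{1/2}\|_{HS}^2\le4\kappa t^2\operatorname{tr}(T_\xi^*M_{\mu'}T_\xi)=4\kappa t^2\int g_\xi^2\,\|\Pi f_x\|^2d\mu'\le2C_2t^2|\xi|^2 .$$
Therefore
$$\xi\mapsto\Phi(\mu',G_\xi)+C_2t^2|\xi|^2\quad\text{is convex on }\{\xi:G_\xi\in\mathcal U_\kappa\}.\tag{4.3}$$

*The size of the gradient.* Now take $G=G_y$. The gradient $z(\eta)$ of the function in (4.3) at $y$ has coordinates
$$z_\alpha(\eta)=2t\int\chi_\alpha\Theta_{\mu'}\,d\mu'+2C_2t^2y_\alpha .$$
By (2.3), $\Gamma_{\mu'}\le2\Gamma_\mu$, so $|\Theta_{\mu'}|\lesssim V$. Hence
$$|z(\eta)|_1\le W:=C\big(tmV+t^2\rho^{-d}\log^2m\big).\tag{4.4}$$

*Separation of the gradients.* Decompose
$$\int\chi_\alpha\Theta_{\mu'}\,d\mu'=\int\chi_\alpha\Theta_\mu\,d\mu+\int\chi_\alpha\Theta_\mu\,d\eta+\int\chi_\alpha(\Theta_{\mu'}-\Theta_\mu)\,d\mu'.\tag{4.5}$$
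The first term does not depend on $\eta$.

For the second term, each $\chi_\alpha$ is nonzero at no more than one point of a $\rho$-separated set, and $\sum_\alpha\chi_\alpha^2\gtrsim1$. By Lemmas 3.2 and 3.3, two different competitors satisfy
$$\sum_\alpha\Big(\int\chi_\alpha\Theta_\mu\,d(\eta-\tilde\eta)\Big)^2\gtrsim DV^2 .$$

For the third term, put $Z=(I+Y_\eta)^{-1}-I$, so that $\|Z\|_{HS}^2\le4\varepsilon$. By (2.3),
$$|\Theta_{\mu'}(x)-\Theta_\mu(x)|^2\lesssim V\|Z\Gamma_\mu^{1/2}f_x\|^2 .$$
Since $\Gamma_\mu^{1/2}M_{\mu'}\Gamma_\mu^{1/2}\le2I$, integration gives $\int|\Theta_{\mu'}-\Theta_\mu|^2d\mu'\lesssim V\varepsilon$. By Cauchy–Schwarz and (4.2), the squares of the third terms in (4.5) sum over $\alpha$ to $O(\varepsilon)$. This is $o(DV^2)$, because $\gamma>1/p$ implies
$$\varepsilon/(DV^2)=C_1L^2(r/\ell)^{2\nu}\to0.$$
We conclude that
$$|z(\eta)-z(\tilde\eta)|\ge b:=c\,tV\sqrt D.\tag{4.6}$$

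### 4.3. Sensor Clusterization

*Proof of Proposition 4.2.* On $\mathcal A$ define $F(\xi)=\max_{X\in\Omega^m}\Phi(X,G_\xi)+C_2t^2|\xi|^2$. By (4.3) and Lemma 3.3, for every $y'\in\mathcal A$,
$$F(y')\ge\Phi(\mu',G_{y'})+C_2t^2|y'|^2\ge F(y)-2\varepsilon+z(\eta)\cdot(y'-y).$$
So Lemma 4.1 applies, with (4.4), (4.6) and $2\varepsilon$ in place of $\varepsilon$.

Put $\beta=\gamma+(a-\gamma)(1-p/2)=\frac12(1+1/p)+a(1-p/2)$. Using $r^{2\nu}=m^{(p-1)\delta}\rho^{2\nu}$, we obtain
$$\frac{W\varepsilon}{b^2}\lesssim m^{p\delta}\log^6m\,\Big(mV^{1/2}\rho^{s-d}+V^{-1}\rho^{2s-2d}\Big)=m^{p\delta}\log^6m\,\big(m^\beta+m^{2\beta-2/p}\big).$$
Now $\beta\le\gamma_a\le2/p$. For $p\ge2$ the last inequality holds because $\gamma_a=\gamma$, and for $p<2$ because $\gamma_a<1$. Thus $W\varepsilon/b^2=o(D)$. Since $J\ge e^{D/9}$, Lemma 4.1 gives (4.1). ∎

*Proof of Theorem 1.* The claim is trivial if $a=\gamma$ or $\gamma_a\ge1$. Otherwise, suppose first that $a-\gamma$ is rational, and put $\delta=(a-\gamma)/k$ for a positive integer $k$. Apply Proposition 4.2 at the exponents $\gamma+\delta,\dots,\gamma+k\delta$. Starting from $N(X_m,m^{-\gamma/d})\lesssim m^\gamma$, we get
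$$N(X_m,m^{-a/d})\lesssim(2L)^k\,m^{\gamma_a+2p\delta}$$
for almost every equivalent prior and all large $m$. There are countably many pairs $(a,k)$, so one shy set serves for all of them. Let $k\to\infty$. The remaining values of $a$ follow from monotonicity of $N$ and continuity of $\gamma_a$. ∎

## 5. Analysis of Optimal Designs — Sharpness on the Torus

Work in the setting of Theorem 2. Fix $G=G(B)$, write $\Phi(\mu)=\Phi(\mu,G)$, and allow constants to depend on $B$. We complexify $\mathcal V$ and put $e_n(x)=e^{2\pi in\cdot x}$. The operators $G_0$ and $\Lambda$ are Fourier multipliers, and the symbol of $\Lambda$ is $\lambda_n\asymp(1+|n|)^{-2s}$.

Let $\bar\mu=m\,dx$, and for a design $\mu$ put $\eta=\mu-\bar\mu$. In the orthonormal basis $\sqrt{\lambda_n}e_n$, the operator $M_\eta$ has entries $\sqrt{\lambda_n\lambda_{n'}}\,\hat\eta(n-n')$. Its diagonal vanishes.

**Lemma 5.1** (Proved in Appendix B). *Some design with $m$ sensors satisfies*
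$$\Phi(\mu)\ge\Phi(\bar\mu)-C\big(1+m^{1+1/p-p}\big).$$

**Lemma 5.2.** *Let $r\le\ell$. If the $r$-neighborhood of a design $\mu$ with $m$ sensors has volume at most $1/2$, then*
$$\Phi(\mu)\le\Phi(\bar\mu)+C-c\,m^{1+1/p}r^{2s}.$$

*Proof. Step 1: reduction to one determinant.* Put $G_1=G-G_0$ and $\mathcal J_\mu=M_\mu(I+G_0M_\mu)^{-1}$. Then $\Phi(\mu)=\log\det(I+G_1\mathcal J_\mu)$, and
$$\langle u,\mathcal J_\mu u\rangle=\min_w\Big\{\int|u-G_0^{1/2}w|^2d\mu+\|w\|^2\Big\}.$$
Inserting the minimizer for $\bar\mu$ gives $\mathcal J_\mu\le\mathcal J_{\bar\mu}+QM_\eta Q$, where $Q=(I+mG_0\Lambda)^{-1}$. Define
$$R=\big((I-G_0)^{-1}+\mathcal J_{\bar\mu}\big)^{-1/2},\qquad E=R\,(G_1^{-1}+\mathcal J_{\bar\mu})\,R,\qquad Y=E^{-1/2}RQM_\eta QRE^{-1/2}.$$
The operators $G_1$ and $I-G_0$ are positive and invertible, and their difference is Hilbert–Schmidt. So, uniformly in $m$, we have $2c_1I\le E\le CI$ for some $c_1\in(0,\frac12)$, and $\|E-I\|_{HS}\le C$. Since $RQ$ is a multiplier, $\operatorname{tr}(EY)=0$.

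The bound on $\mathcal J_\mu$ shows that the eigenvalues $y_i$ of $Y$ exceed $-1$ and that
$$\Phi(\mu)-\Phi(\bar\mu)\le\log\det(I+Y)=\operatorname{tr}Y-\Sigma,$$
where $\Sigma=\sum_i\psi(y_i)$ and $\psi(y)=y-\log(1+y)$.

*Step 2: the linear term.* For $y>-1$ and $\tau<1$,
$$\psi(y)+\psi(-\tau)-\tau y=\psi(y-\tau-\tau y)\ge0 .$$
Let $T=(I-E)/(1-c_1)$, so that $T\le(1-c_1)I$. Expanding $\operatorname{tr}(TY)$ in eigenbases of $T$ and $Y$ and applying this inequality gives $\operatorname{tr}(TY)\le\Sigma+C\|T\|_{HS}^2$. Since $\operatorname{tr}Y=(1-c_1)\operatorname{tr}(TY)$,
$$\Phi(\mu)-\Phi(\bar\mu)\le C-c_1\Sigma.\tag{5.1}$$

*Step 3: a test function.* Mollify the indicator of the complement of the $r$-neighborhood at scale $r/2$. This gives an $r$-smooth function $h$ that vanishes on the design and has $\int h\,dx\ge1/2$. Hence $|\int h\,d\eta|\ge m/2$.

With a smooth Fourier cutoff, write $h=h_1+h_2$, where $h_1$ has frequencies $|n|\le4/\ell$ and $h_2$ has frequencies $|n|\ge3/\ell$. Both parts are $r$-smooth. One of them, which we call $g$, satisfies $|\int g\,d\eta|\ge m/4$. Let
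$$\mathcal I=\{5/\ell\le|n|\le6/\ell\}\ \text{ if }g=h_1,\qquad \mathcal I=\{1/\ell\le|n|\le2/\ell\}\ \text{ if }g=h_2 .$$
Then $|\mathcal I|\asymp m^{1/p}$.

If $u$ has frequencies in $\mathcal I$, then $u$ and $gu$ have only frequencies $|n|\ge1/\ell$. There $m\lambda_n\lesssim1$, so the symbol of $RQ$ is bounded below. Consider, on $\operatorname{span}\{e_n:n\in\mathcal I\}$ with the $L^2$ norm, the maps
$$U_1u=E^{1/2}(RQ)^{-1}u,\qquad U_2u=E^{1/2}(RQ)^{-1}(gu).$$
They satisfy $\|U_1\|\lesssim\sqrt m$ and, by (S4), $\|U_2\|\lesssim r^{-s}$. Moreover $\operatorname{tr}(U_1^*YU_2)=|\mathcal I|\int g\,d\eta$.

Order the $|y_i|$ decreasingly. Bounding this trace by the sum of singular values gives
$$\frac1{|\mathcal I|}\sum_{i\le|\mathcal I|}|y_i|\gtrsim\sqrt m\,r^s .$$
We have $\sqrt m\,r^s\le1$ and $\psi(y)\ge\psi(|y|)$. Jensen's inequality therefore gives $\Sigma\gtrsim|\mathcal I|\,mr^{2s}$. Insert this in (5.1). ∎

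*Proof of Theorem 2.* Let $r_*=C_3m^{-\min\{1,\gamma\}/d}$, which is at most $\ell$ for large $m$. Then
$$m^{1+1/p}r_*^{2s}=C_3^{2s}\max\{1,m^{1+1/p-p}\}.$$
If $C_3$ is large, Lemmas 5.1 and 5.2 force the $r_*$-neighborhood of $X_m$ to have volume greater than $1/2$. For any $r>0$, this neighborhood is covered by $N(X_m,r)$ balls of radius $r+r_*$. Hence $N(X_m,r)\gtrsim(r+r_*)^{-d}$. ∎

Corollary 3 follows by combining the two theorems.

## 6. Conclusion

The proof identifies what makes clustered designs strictly better for a typical prior. An optimal design with too many separated sites has exponentially many near-optimal rearrangements, and a typical prior prefers one of them. In the setting of Theorem 2 with $p\ge2$, optimal designs for almost every equivalent prior have as few clusters, up to a factor $m^{o(1)}$, as any design within a constant of the optimum. In that setting the advantage of clustering is small: by Lemma 5.1 and (5.1), a union of regular grids loses only a bounded amount of information.

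Model error satisfying (A2) changes neither the threshold nor the exponent. This is compatible with the calculation in [7], which lets $\sigma\to0$ at fixed $m$.

We leave open whether the sensors in a cluster coincide exactly, the exact count for $\varphi<p<2$, and the effect of model error rougher than the field.

## Appendix A. A Widely Applicable Lemma

The proof uses Moreau's proximal map [13]. The integral of a maximum of Gaussian densities that appears in it is a form of the Wills functional [17].

*Proof of Lemma 4.1.* Assume $\mathcal A\neq\emptyset$. Multiplying $F$, $z_i$, $W$, $b$ and $\varepsilon$ by a common constant preserves the hypotheses and the ratio $W\varepsilon/b^2$. So we may assume $b^2=16\varepsilon$. We must then prove $\mathbb P(\xi\in\mathcal A)\le2J^{-1/2}e^W$.

Let $\tilde F$ be the supremum of all the affine functions $y'\mapsto F(y)+z_i\cdot(y'-y)-\varepsilon$ in the hypothesis. It is at most $F$ on $\mathcal A$. It is finite and convex on $\mathbb R^n$, and $W$-Lipschitz for $|\cdot|_\infty$.

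For $w\in\mathbb R^n$, let $T(w)$ minimize $F_w(y')=\tilde F(y')+\frac12|y'-w|^2$. Then $w-T(w)$ is a subgradient of $\tilde F$, so
$$|w-T(w)|_1\le W.\tag{A.1}$$

Fix $y\in\mathcal A$ and one of its vectors $z_i$. The corresponding affine minorant gives
$$\min F_w\ge F(y)-\varepsilon+z_i\cdot(w-y)-\tfrac12|z_i|^2 .$$
Also $F_w(y)\le F(y)+\frac12|w-y|^2$. By strong convexity,
$$\tfrac12|y-T(w)|^2\le F_w(y)-\min F_w\le\varepsilon+\tfrac12|w-y-z_i|^2 .\tag{A.2}$$

Let $g$ be the $\mathcal N(0,\tau I)$ density with $\tau=b^2/(8\log J)$, so that $e^{\varepsilon/\tau}=J^{1/2}$. Put $g_i(w)=g(w-y-z_i)$. By (A.2),
$$\max_ig_i(w)\le J^{1/2}g(y-T(w)).$$
For $i\ne k$ we have $\int\sqrt{g_ig_k}=e^{-|z_i-z_k|^2/(8\tau)}\le1/J$. By Cauchy–Schwarz,
$$J^2=\Big(\int\sum_ig_i\Big)^2\le\int\max_ig_i\cdot\int\Big(\sum_i\sqrt{g_i}\Big)^2\le2J\int\max_ig_i .$$
Thus $1\le2J^{-1/2}\int g(y-T(w))\,dw$ for every $y\in\mathcal A$. Integrating against the density $\pi$ of $\xi$ gives
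$$\mathbb P(\xi\in\mathcal A)\le2J^{-1/2}\int(\pi*g)(T(w))\,dw .$$
Finally, $\pi(y+h)\le e^{|h|_1}\pi(y)$, and convolution preserves this inequality. By (A.1), the last integral is at most $e^W$. ∎

## Appendix B. Specific Lemmas

*Proof of Lemma 3.1.* We begin with two facts about an arbitrary design. Put $\bar v=\max v$ and $R=\bar v^{1/(2\nu)}\lesssim1$.

*Step 1: mass near a point of large variance.* By section 2.2, $\|u_x\|_\infty\le\bar v$ and $\|u_x\|\lesssim\sqrt{\bar v}$. For $|x-y|\le r\le1$, (S3) gives
$$|u_x(y)-v(x)|\lesssim\bar v\,\big(|x-y|/r+(r/R)^\nu\big).$$
Suppose $v(x)\gtrsim\bar v$. Taking $r$ to be a small multiple of $R$, we find $u_x\ge v(x)/2$ on a ball $\mathbb B(x,cR)$. Then (2.1) yields
$$\mu(\mathbb B(x,cR))\le4/v(x).\tag{B.1}$$

*Step 2: the effect of model error.* The posterior variance is the least mean square error of a linear predictor:
$$v(x)=\min_{w\in\mathbb R^m}\Big\{\Big\|G^{1/2}\Big(f_x-\sum_iw_if_{x_i}\Big)\Big\|^2+|w|^2\Big\}.$$
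The minimizer is $w_i=u_x(x_i)$. Write $\phi_x=f_x-\int u_x(y)f_y\,d\mu(y)$ for its residual. Let $v_0$ be the same minimum with $G_0$ in place of $G$. Using the same weights for $G_0$ gives
$$v(x)-v_0(x)\ge\kappa^{-1}\|\phi_x\|^2 .$$

Apply (B.1) at a maximum point of $v$. That ball contains eight disjoint balls of radius $c'R$ centered in $\Omega$. One of them, centered at $y$, has mass at most $1/(2\bar v)$. Let $0\le\chi\le1$ be a bump supported in it, with $\chi(y)=1$ and $\|\chi\|\lesssim R^{-\nu}$. Then
$$\langle\phi_y,\chi\rangle=1-\int u_y\chi\,d\mu\ge\tfrac12 .$$
Hence $\|\phi_y\|^2\gtrsim\bar v$, and
$$\max(v-v_0)\gtrsim\bar v.\tag{B.2}$$

*Step 3: moving one sensor.* Now let $\mu$ be optimal, and let $v^i$ and $v_0^i$ be the variances for $\mu-\delta_{x_i}$. By the matrix determinant lemma, adding a sensor at $y$ to that design increases $\Phi$ by
$$\log\frac{1+v^i(y)}{1+v_0^i(y)}\asymp v^i(y)-v_0^i(y).$$
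The point $x_i$ maximizes this gain. By (B.2), $v^i(x_i)\gtrsim\max v^i\ge\bar v$. Therefore
$$v(x_i)=\frac{v^i(x_i)}{1+v^i(x_i)}\gtrsim\bar v\qquad\text{for every }i.\tag{B.3}$$

*Step 4: the size of $\bar v$.* We have $\int v\,d\mu=\sum_k\tau_k/(1+\tau_k)$, where the $\tau_k$ are the eigenvalues of $G^{1/2}M_\mu G^{1/2}$. By (S2), all the vectors $G^{1/2}f_x$ lie within $C\ell^\nu$ of one subspace of dimension $O(\ell^{-d})$. So the eigenvalues after the first $O(\ell^{-d})$ sum to $O(mV)$. Thus $\int v\,d\mu\lesssim mV$, and (B.3) gives $\bar v\lesssim V$.

Conversely, some ball of radius $\ell$ centered in $\Omega$ has mass $O(m\ell^d)=O(1/V)$. Applying (2.2) to a bump on that ball gives $\bar v\gtrsim V$. This proves claim 1. Claim 2 follows from (B.1), since the sensors in a ball of radius $\ell$ are covered by boundedly many balls $\mathbb B(x_i,cR)$.

*Step 5: claim 3.* Take a partition at scale $r=K'\ell$. By (2.2) and (2.4),
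$$\|u\|_{L^2}^2\lesssim r^d\sum_\alpha\|\chi_\alpha u\|_\infty^2\lesssim r^dV\Big(\|u\|^2+r^{-2s}\|u\|_{L^2}^2+\int u^2d\mu\Big).$$
Here $r^{d-2s}V=(K')^{-2\nu}$ and $r^dV=(K')^d/m$. For a large constant $K'$, the middle term is absorbed by the left side. ∎

*Proof of Lemma 3.2.* By (2.1) and Lemma 3.1, $\|u_x\|^2\lesssim V$ and $\|u_x\|_{L^2}^2\lesssim V/m$. Write $u_x=\Pi u_x+u^++u^-$, where $u^+$ and $u^-$ belong to the eigenvalues of $\Lambda$ above and below the window. This decomposition is orthogonal both in $\mathcal V$ and in $L^2$. With constants independent of $K$,
$$\|u^+\|^2\lesssim V/K,\qquad \|u^-\|_{L^2}^2\lesssim V/(Km).$$
By (S1),
$$|v(x)-(\Pi u_x)(x)|\lesssim\big(K^{-1/(2p)}+K^{-(1-1/p)/2}\big)V .$$
Fix $K$ so large that $(\Pi u_{x_i})(x_i)\ge v(x_i)/2$ at every sensor.

Applying (S1) to unit vectors in the range of $\Pi$ gives $\|\Pi f_x\|^2\lesssim m^{1/p-1}=V$. Consequently
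$$|\Theta_\mu(x)-(\Pi u_x)(x)|\le\|\Pi f_x\|\,\|\Pi(G^{-1}-I)\|\,\|u_x\|\lesssim c_0V .$$
Choose $c_0$ small. ∎

*Proof of Lemma 5.1.* By the Hilbert–Waring theorem [10], $m$ is a sum of $d$th powers $q^d$, whose number is bounded in terms of $d$. Let $\mu$ be the sum of the counting measures of the corresponding grids $q^{-1}\mathbb Z^d/\mathbb Z^d$.

Put $R_0=(I+m\Lambda)^{-1/2}$ and $w_n=\lambda_n/(1+m\lambda_n)$. Then $w_n\asymp(m+|n|^{2s})^{-1}$ and $\sum_nw_n\lesssim V$. The operator $Z=R_0M_\eta R_0$ is a sum of operators $Z_q$, one for each grid. The entries of $Z_q$ are $q^d\sqrt{w_nw_{n'}}$ if $n-n'\in q\mathbb Z^d\setminus\{0\}$, and zero otherwise. Since $(w*w)_n\lesssim V|n|^{-2s}$,
$$\|Z_q\|_{HS}^2\lesssim Vq^{d(2-p)}\le1+m^{1+1/p-p}.\tag{B.4}$$

Next, $Z_q$ is block diagonal over the residue classes modulo $q$. In each class, all but one of the $w_n$ sum to $O(q^{-2s})$, and the remaining one is at most $1/m$. Bounding each block by its Hilbert–Schmidt norm gives
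$$\|Z_q\|^2\lesssim q^{d(2-p)}/m+q^{-2d(p-1)}.$$
Use this for large $q$, and the first bound in (B.4) for bounded $q$. It follows that $\|Z\|\to0$ as $m\to\infty$.

Let $E_0=R_0(G^{-1}+m\Lambda)R_0$. Uniformly in $m$, we have $cI\le E_0\le CI$ and $\|E_0-I\|_{HS}\le C$. Since $\operatorname{tr}Z=0$ and $\|Z\|\to0$,
$$P(\mu,G)-P(\bar\mu,G)=\log\det\big(I+E_0^{-1/2}ZE_0^{-1/2}\big)\ge-C\|Z\|_{HS}-C\|Z\|_{HS}^2 .$$
Finally, $P(\cdot,G_0)$ is concave, and its derivative at $\bar\mu$ in the direction $\eta$ vanishes by translation invariance. Hence $P(\mu,G_0)\le P(\bar\mu,G_0)$. The lemma now follows from (B.4). ∎
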